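# Linear convergence of Douglas–Rachford splitting from a single envelope inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of a theorem of Atenas: for weakly convex composite problems satisfying an error bound and a separation condition on critical values, the relaxed Douglas–Rachford method converges linearly. The proof evaluates the minimization problem that defines the Douglas–Rachford envelope at suitable test points. It needs no augmented Lagrangian, no Kurdyka–Łojasiewicz theory and no previous convergence result. It also shows that the original statement has a spare hypothesis: either weak convexity or boundedness of the iterates can be dropped. The epi-convergence of the envelopes follows from the same setup.

## 1 Introduction and motivation

Splitting methods minimize a sum of functions by handling one summand at a time. We consider the problem

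$$\min_{x\in\mathbb R^n}\ \varphi(x)=f(x)+g(x), \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ has an $L$-Lipschitz gradient, $L>0$, and $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous (lsc). These assumptions are in force throughout. The Douglas–Rachford (DR) method with stepsize $\gamma>0$ and relaxation $\lambda>0$ starts from any $z^0\in\mathbb R^n$ and computes

$$x^k\in\operatorname{prox}_{\gamma f}(z^k),\qquad y^k\in\operatorname{prox}_{\gamma g}(2x^k-z^k),\qquad z^{k+1}=z^k+\lambda(y^k-x^k). \tag{2}$$

The convex theory of (2) goes back to Lions and Mercier [8]. Li and Pong [6] analyzed the nonconvex case with a merit function. Themelis and Patrinos [14] found tight stepsize ranges by proving sufficient descent for the *Douglas–Rachford envelope* (DRE) of [12]. Building on [14] and on the framework of [3], Atenas [1, Theorem 4.8] proved that bounded DR sequences converge linearly when $g$ is weakly convex and $\varphi$ satisfies an error bound and a separation condition. A related result for the alternating direction method of multipliers appears in [5].

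We know of two routes to this theorem, and both begin by importing the descent theorem of [14].

- The proof in [1] passes to an augmented Lagrangian on $\mathbb R^{3n}$. It computes a subgradient of this function, deduces subsequential convergence, lifts the error bound to the primal-dual space, and establishes a subgradient inequality for the Lagrangian along the iterates.
- The route indicated in [1, Remark 4.9] uses the Kurdyka–Łojasiewicz inequality. To follow it, one has to convert the error bound into the exponent $1/2$ (cf. [7, Theorem 4.1]), transfer the exponent to a merit function (cf. [9, 15]), and apply a rate argument such as that of [4].

The aim of this note is to show that these constructions can all be omitted. The point $y^k$ is a *global* minimizer of the problem defining the DRE, so every test point $w$ gives an upper bound for the envelope. This is inequality (9) below. Taking $w=y^{k-1}$ gives descent. Passing to the limit shows that cluster points are critical. Taking for $w$ a critical point near $y^k$ gives the rate. The last step replaces the primal-dual estimates of [1] by one line and makes no use of weak convexity. The only tools are the descent lemma and Fermat's rule.

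The ingredients have precedents.

- The pattern of descent, error bound and cost-to-go estimate is due to Luo and Tseng [10].
- For proximal gradient methods with nonconvex $g$, Zhu, Deng, Li and Zhao [16, Lemma 2.1 and Proposition 3.1] obtain a cost-to-go estimate and criticality by testing the subproblem.
- The Bregman form of the envelope is taken from Liu and Pong [9, eq. (6)].
- Our descent computation starts as in [14]; see Remark 4.2.
- Centering the analysis on $\{x^k\}$ rather than $\{z^k\}$ is advocated in [2].

Our contribution is the direct proof assembled from these ideas, together with the weaker hypotheses it allows.

Section 2 fixes notation. Section 3 introduces the envelopes, derives (9), and reproves the epi-approximation results of [1]. Section 4, which does not depend on Section 3.2, proves the main theorem. Section 5 contains final comments.

## 2 Background material

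### 2.1 Notation and basic definitions

We write $\partial\varphi$ for the limiting subdifferential [13, Definition 8.3] and $S=\{x:0\in\partial\varphi(x)\}$ for the set of critical points. The values of $\varphi$ on $S$ are its critical values. A function $g$ is $\rho$-weakly convex if $g+\frac\rho2\|\cdot\|^2$ is convex.

A sequence $\{a^k\}$ converges to $a$ *Q-linearly* if, for some $q\in(0,1)$, we have $\|a^{k+1}-a\|\le q\|a^k-a\|$ for all large $k$. It converges *R-linearly* if $\|a^k-a\|=O(q^k)$ for some $q\in(0,1)$.

We use two elementary facts. The first is *Fermat's rule*: if $\psi$ is differentiable and $y$ minimizes $\varphi+\psi$, then $-\nabla\psi(y)\in\partial\varphi(y)$. Indeed, $\varphi(w)-\varphi(y)\ge\psi(y)-\psi(w)$ for all $w$, so $-\nabla\psi(y)$ is even a Fréchet subgradient. The second is the *descent lemma*, obtained by integrating $\nabla f$ along a segment:

$$|f(w)-f(x)-\langle\nabla f(x),w-x\rangle|\le\tfrac L2\|w-x\|^2\qquad\text{for all }w,x\in\mathbb R^n. \tag{3}$$

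### 2.2 Proximal operator

The set $\operatorname{prox}_{\gamma g}(z)$ consists of the minimizers of $g+\frac1{2\gamma}\|\cdot-z\|^2$. We call $g$ *prox-bounded* if $g+\frac1{2\gamma}\|\cdot\|^2$ is bounded below for some $\gamma>0$. A proper lsc weakly convex function is prox-bounded, because a proper lsc convex function has an affine minorant.

From now on $0<\gamma<1/L$. Then $f+\frac1{2\gamma}\|\cdot-z\|^2$ is strongly convex, so $\operatorname{prox}_{\gamma f}$ is single-valued and

$$x=\operatorname{prox}_{\gamma f}(z)\iff z=x+\gamma\nabla f(x). \tag{4}$$

## 3 Envelopes and epigraphic approximation

### 3.1 Moreau-type envelopes in Bregman form

Set

$$h=\tfrac1{2\gamma}\|\cdot\|^2-f,\qquad D(w,x)=h(w)-h(x)-\langle\nabla h(x),w-x\rangle,\qquad M=\gamma^{-1}+L.$$

The gradient of $h$ is $M$-Lipschitz, and (3) gives

$$0\le\tfrac12(\gamma^{-1}-L)\|w-x\|^2\le D(w,x)\le\tfrac M2\|w-x\|^2. \tag{5}$$

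Expanding the definition of $D$, we find

$$\varphi(w)+D(w,x)=f(x)+\langle\nabla f(x),w-x\rangle+g(w)+\tfrac1{2\gamma}\|w-x\|^2. \tag{6}$$

The forward-backward envelope [11] is the infimum in $w$ of the right-hand side. Thus

$$\varphi^{\rm FB}_\gamma(x)=\inf_{w}\{\varphi(w)+D(w,x)\}, \tag{7}$$

and the DRE [12, 14] is

$$\varphi^{\rm DR}_\gamma(z)=\varphi^{\rm FB}_\gamma(\operatorname{prox}_{\gamma f}(z)). \tag{8}$$

Now consider the scheme (2), and write $E_k=\varphi^{\rm DR}_\gamma(z^k)$. By (4), $2x^k-z^k=x^k-\gamma\nabla f(x^k)$. So for $x=x^k$, the right-hand side of (6) equals $g(w)+\frac1{2\gamma}\|w-(2x^k-z^k)\|^2$ plus a term independent of $w$. The admissible points $y^k$ are therefore exactly the minimizers of $\varphi+D(\cdot,x^k)$, and

$$\boxed{\,E_k=\varphi(y^k)+D(y^k,x^k)\le\varphi(w)+D(w,x^k)\qquad\text{for all }w\in\mathbb R^n.\,} \tag{9}$$

If $\varphi$ is bounded below, then $\varphi+D(\cdot,x^k)$ is proper, lsc and coercive by (5), so $y^k$ exists. It need not be unique, and our results hold for every choice.

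### 3.2 Epigraphic approximation of the objective

Functions $\varphi_k$ epi-converge to $\varphi$ if and only if two conditions hold at every $x$ [13, Proposition 7.2]:

- $\liminf_k\varphi_k(a^k)\ge\varphi(x)$ for every sequence $a^k\to x$;
- $\limsup_k\varphi_k(a^k)\le\varphi(x)$ for some sequence $a^k\to x$.

The next result contains [1, Theorem 3.2 and Corollary 3.3], where $g$ is weakly convex. In view of (5) and (7), the classical argument for Moreau envelopes applies.

**Theorem 3.1 (Epi-approximation).** *Suppose $g$ is prox-bounded and $\gamma_k\downarrow0$. Then both $\varphi^{\rm FB}_{\gamma_k}$ and $\varphi^{\rm DR}_{\gamma_k}$ epi-converge to $\varphi$.*

*Proof.* Fix $x$. By (4), (8) and the choice $w=x$ in (7),

$$\varphi^{\rm DR}_{\gamma_k}(x+\gamma_k\nabla f(x))=\varphi^{\rm FB}_{\gamma_k}(x)\le\varphi(x).$$

This gives the second condition for both envelopes.

For the first condition, let $a^k\to x$ and take a real $\alpha<\varphi(x)$. We have $\varphi\ge\alpha$ near $x$ by lower semicontinuity, and $\varphi$ has a quadratic minorant by (3) and prox-boundedness. Hence $\varphi\ge\alpha-\beta\|\cdot-x\|^2$ on $\mathbb R^n$ for some $\beta>0$. Once $\gamma_k^{-1}-L\ge4\beta$, (5) and (7) yield

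$$\varphi^{\rm FB}_{\gamma_k}(a^k)\ge\inf_w\{\alpha-\beta\|w-x\|^2+2\beta\|w-a^k\|^2\}\ge\alpha-2\beta\|a^k-x\|^2.$$

Thus $\liminf_k\varphi^{\rm FB}_{\gamma_k}(a^k)\ge\varphi(x)$. By (8), the same holds for the DRE along any sequence $b^k\to x$, because $a^k=\operatorname{prox}_{\gamma_kf}(b^k)$ also tends to $x$. Indeed, (4) gives

$$(1-\gamma_kL)\|a^k-x\|\le\|b^k-x\|+\gamma_k\|\nabla f(x)\|.\qquad\square$$

## 4 Convergence of Douglas–Rachford splitting through test points

Throughout this section we assume

$$\inf\varphi>-\infty,\qquad 0<\lambda<2,\qquad 0<\gamma<\frac{2-\lambda}{2L}. \tag{10}$$

In particular, $\gamma L<1$. We let $\{(x^k,y^k,z^k)\}$ be generated by (2) and put $t_k=\|x^{k+1}-x^k\|$.

### 4.1 Descent and cluster points

The first test point is the previous value of $y$.

**Proposition 4.1 (Sufficient descent).** *For all $k\ge0$,*

$$E_k-E_{k+1}\ge c\,t_k^2\quad\text{and}\quad\|y^k-x^k\|\le\frac2\lambda t_k,\qquad\text{where }c=M\Big(\frac{1-\gamma L}\lambda-\frac12\Big)>0. \tag{11}$$

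*Proof.* Let $u=x^{k+1}-x^k$ and $v=\gamma(\nabla f(x^{k+1})-\nabla f(x^k))$, so that $\|v\|\le\gamma L\|u\|$. By (4), (2) and the definition of $h$,

$$u+v=\lambda(y^k-x^k),\qquad u-v=\gamma(\nabla h(x^{k+1})-\nabla h(x^k)).$$

The first identity gives the bound on $\|y^k-x^k\|$. Now apply (9) at index $k+1$ with $w=y^k$, expand $D$, and use (5):

$$\begin{aligned}
E_k-E_{k+1}&\ge D(y^k,x^k)-D(y^k,x^{k+1})\\
&=\langle\nabla h(x^{k+1})-\nabla h(x^k),\,y^k-x^k\rangle-D(x^k,x^{k+1})\\
&\ge\frac{\|u\|^2-\|v\|^2}{\gamma\lambda}-\frac M2\|u\|^2\\
&\ge\Big(\frac{1-\gamma^2L^2}{\gamma\lambda}-\frac M2\Big)t_k^2=c\,t_k^2.
\end{aligned}$$

Finally, $c>0$ is equivalent to the upper bound on $\gamma$ in (10). $\square$

**Remark 4.2.** The third line of this display is a form of [14, eq. (4.6)]. The proof in [14] continues with a refined lower bound for smooth functions and a case analysis, which allow larger stepsizes when more is known about the curvature of $f$. Neither is needed for the range (10). Our constant $c$ is $1+\gamma L$ times the one in [1, Proposition 4.1], and it cannot be improved: every step is an equality when $f=-\frac L2\|\cdot\|^2$ and $g$ is the indicator function of $\{0\}$.

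By (9) and (5), $E_k\ge\varphi(y^k)\ge\inf\varphi$. Hence (11) shows that there is $\varphi^\star\in\mathbb R$ with

$$E_k\downarrow\varphi^\star,\qquad t_k\to0,\qquad y^k-x^k\to0. \tag{12}$$

Next we fix the test point and pass to the limit.

**Lemma 4.3 (Cluster points).** *Every cluster point $\bar x$ of $\{x^k\}$ belongs to $S$ and satisfies $\varphi(\bar x)=\varphi^\star$.*

*Proof.* By (9) and (5), $\varphi(y^k)\le E_k\le\varphi(w)+\frac M2\|w-x^k\|^2$. Along a subsequence, both $x^k$ and $y^k$ tend to $\bar x$. Since $\varphi$ is lsc,

$$\varphi(\bar x)\le\varphi^\star\le\varphi(w)+\tfrac M2\|w-\bar x\|^2\qquad\text{for all }w.$$

Taking $w=\bar x$ gives $\varphi(\bar x)=\varphi^\star$. So $\bar x$ minimizes the right-hand side, and Fermat's rule gives $0\in\partial\varphi(\bar x)$. $\square$

### 4.2 Linear rate of convergence

We use the same two regularity conditions as [1]. The *local error bound* requires that for every real $\bar\varphi\ge\inf\varphi$ there exist $\varepsilon,\ell>0$ such that

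$$\operatorname{dist}(y,S)\le\ell\|d\|\qquad\text{whenever }\varphi(y)\le\bar\varphi,\ d\in\partial\varphi(y),\ \|d\|<\varepsilon. \tag{13}$$

*Proper separation of isocost surfaces* requires that there exist $\delta>0$ such that

$$p,p'\in S,\quad\|p-p'\|\le\delta\quad\Longrightarrow\quad\varphi(p)=\varphi(p'). \tag{14}$$

The following is [1, Theorem 4.8], without the assumptions that $g$ is weakly convex and that $\inf\varphi$ is attained. (The last identity in (ii) is misprinted in that statement; we give it as it appears in the proof there.)

**Theorem 4.4 (Linear convergence of DR splitting).** *Suppose $f$ has an $L$-Lipschitz gradient, $g$ is proper and lsc, and (10), (13) and (14) hold. Let $\{(x^k,y^k,z^k)\}$ be generated by (2), with $\{x^k\}$ bounded. Then:*

*(i) $\{\varphi^{\rm DR}_\gamma(z^k)\}$ converges Q-linearly to a critical value $\varphi^\star$ of $\varphi$, and $\{f(x^k)+g(y^k)\}$ converges R-linearly to $\varphi^\star$.*

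*(ii) $\{x^k\}$ and $\{y^k\}$ converge R-linearly to a critical point $x^\star$ of $\varphi$, and $\{z^k\}$ converges R-linearly to a point $z^\star$ with $x^\star=\operatorname{prox}_{\gamma f}(z^\star)$.*

*Proof.* We first find a critical point near $x^k$. By (9) and Fermat's rule,

$$d^k:=\nabla h(x^k)-\nabla h(y^k)\in\partial\varphi(y^k),\qquad\|d^k\|\le M\|y^k-x^k\|\to0.$$

Since $\varphi(y^k)\le E_0$, the error bound (13) with $\bar\varphi=E_0$ applies for all large $k$. It provides $p^k\in S$ with $\|p^k-y^k\|\le2\ell\|d^k\|$; if $d^k=0$, take $p^k=y^k$. By (11) and (12),

$$\|p^k-x^k\|\le Kt_k\to0,\qquad\text{where }K=2(1+2\ell M)/\lambda. \tag{15}$$

The distance from a bounded sequence to its set of cluster points tends to zero. So for large $k$, the point $p^k$ lies within $\delta$ of a cluster point of $\{x^k\}$. Lemma 4.3 and (14) then give $\varphi(p^k)=\varphi^\star$.

Now take $w=p^k$ in (9). Using (5), (15) and (11), we obtain for large $k$

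$$E_k-\varphi^\star\le D(p^k,x^k)\le\tfrac M2K^2t_k^2\le C(E_k-E_{k+1}),\qquad\text{where }C=\frac{MK^2}{2c}. \tag{16}$$

As $E_{k+1}\le E_k$, it follows that

$$0\le E_{k+1}-\varphi^\star\le q\,(E_k-\varphi^\star),\qquad\text{where }q=\frac C{1+C}<1.$$

This is the Q-linear rate.

Next, $c\,t_k^2\le E_k-\varphi^\star=O(q^k)$, so $t_k=O(q^{k/2})$. Summing the geometric tail shows that $\{x^k\}$ converges to some $x^\star$, with $\|x^k-x^\star\|=O(q^{k/2})$. By Lemma 4.3, $x^\star\in S$ and $\varphi(x^\star)=\varphi^\star$.

By (11), $y^k\to x^\star$ at the same rate. Since $\nabla f$ is Lipschitz, $z^k=x^k+\gamma\nabla f(x^k)$ converges at this rate to $z^\star=x^\star+\gamma\nabla f(x^\star)$, and (4) gives $x^\star=\operatorname{prox}_{\gamma f}(z^\star)$. Finally, $\{\nabla f(x^k)\}$ is bounded, so (6) and (9) give

$$f(x^k)+g(y^k)=E_k-\langle\nabla f(x^k),y^k-x^k\rangle-\tfrac1{2\gamma}\|y^k-x^k\|^2=\varphi^\star+O(q^{k/2}).\qquad\square$$

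If weak convexity is retained, then boundedness need not be assumed.

**Corollary 4.5 (Weakly convex case).** *Suppose (10), (13) and (14) hold and $g$ is $\rho$-weakly convex. Then the conclusions of Theorem 4.4 hold for every sequence generated by (2).*

*Proof.* The boundedness hypothesis was used only to show $\varphi(p^k)=\varphi^\star$, and (16) needs only $\varphi(p^k)\le\varphi^\star$. We prove this inequality directly.

By (12) and (15), $p^{k+1}-p^k\to0$. So by (14), $\varphi(p^k)$ equals a constant $\alpha$ for all large $k$. The function $\varphi+\frac{\rho+L}2\|\cdot-p^k\|^2$ is convex and has $p^k$ as a critical point, hence as a minimizer [13, Exercise 8.8 and Proposition 8.12]. Therefore

$$\alpha\le\varphi(y^k)+\tfrac{\rho+L}2\|y^k-p^k\|^2\le E_k+\tfrac{\rho+L}2\|y^k-p^k\|^2\longrightarrow\varphi^\star.\qquad\square$$

## 5 Concluding remarks

We have derived descent, criticality of cluster points and the linear rate of DR splitting from the single inequality (9). The update rule for $z^k$ enters only in Proposition 4.1, where it turns an inner product into a difference of squares. The rest of the argument applies unchanged to any pair of sequences $\{x^k\},\{y^k\}$ that satisfies (9) and the two estimates in (11) with some positive constants.

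## References

Numbered statements in [1], [9], [14] and [16] refer to the arXiv versions.

[1] F. Atenas. Understanding the Douglas–Rachford splitting method through the lenses of Moreau-type envelopes. arXiv:2303.16394.

[2] F. Atenas. Splitting methods for nonconvex optimisation: convergence and saddle point avoidance through shadow sequences. arXiv:2512.20433.

[3] F. Atenas, C. Sagastizábal, P. J. S. Silva, and M. Solodov. A unified analysis of descent sequences in weakly convex optimization, including convergence rates for bundle methods. *SIAM J. Optim.* 33, 2023.

[4] H. Attouch and J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Program.* 116, 2009.

[5] Z. Jia, X. Gao, X. Cai, and D. Han. Local linear convergence of the alternating direction method of multipliers for nonconvex separable optimization problems. *J. Optim. Theory Appl.* 188, 2021.

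[6] G. Li and T. K. Pong. Douglas–Rachford splitting for nonconvex optimization with application to nonconvex feasibility problems. *Math. Program.* 159, 2016.

[7] G. Li and T. K. Pong. Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods. *Found. Comput. Math.* 18, 2018.

[8] P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.* 16, 1979.

[9] T. Liu and T. K. Pong. Further properties of the forward-backward envelope with applications to difference-of-convex programming. *Comput. Optim. Appl.* 67, 2017. arXiv:1605.00201.

[10] Z.-Q. Luo and P. Tseng. Error bounds and convergence analysis of feasible descent methods: a general approach. *Ann. Oper. Res.* 46, 1993.

[11] P. Patrinos and A. Bemporad. Proximal Newton methods for convex composite optimization. *52nd IEEE Conference on Decision and Control*, 2013.

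[12] P. Patrinos, L. Stella, and A. Bemporad. Douglas–Rachford splitting: complexity estimates and accelerated variants. *53rd IEEE Conference on Decision and Control*, 2014.

[13] R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.

[14] A. Themelis and P. Patrinos. Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results. *SIAM J. Optim.* 30, 2020. arXiv:1709.05747.

[15] P. Yu, G. Li, and T. K. Pong. Kurdyka–Łojasiewicz exponent via inf-projection. *Found. Comput. Math.* 22, 2022.

[16] D. Zhu, S. Deng, M. Li, and L. Zhao. Level-set subdifferential error bounds and linear convergence of variable Bregman proximal gradient method. arXiv:2008.13627.
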